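# Learning without Recall in Circles and Trees: A Proof by Counting Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study networks in which every agent has at most one neighbor and updates that neighbor's belief, in place of her own, with each new private signal. Rahimian and Jadbabaie showed that all agents then learn the true state at the exponential rate $(1/l)R^{\text{circle}}$, where $l$ is the length of the root circle and $R^{\text{circle}}$ is the rate of a Bayesian who sees every signal on that circle. We give a short, self-contained proof. Each belief is determined by finitely many binomial counts, and one fourth-moment estimate gives their growth. The same calculation covers single agents, circles, trees and their hybrids. It needs no blocking of time, no Markov chain theory and no appeal to Kolmogorov's strong law, and it allows likelihoods to vanish.

## I. Introduction & Background

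Suppose that several agents receive streams of signals about an unknown state, and that each of them confuses the truth with some alternative. They can only learn by communicating, but fully Bayesian inference from one another's beliefs is hard. Rahimian and Jadbabaie [1], [2] proposed a memoryless substitute for networks in which nobody has more than one neighbor: take the neighbor's last belief as the prior, and apply Bayes' rule to the current signal. A connected network of this kind is a circle with trees directed away from it. The main result of [1] is that every agent learns at $1/l$ times the rate of a Bayesian who pools the signals of the $l$ agents on the circle.

The proof in [1] has four stages. A single agent is analyzed with Kolmogorov's strong law. A circle is reduced to a single agent by composing $l$ updates and rescaling time. Trees are then treated separately, and the two arguments are combined for hybrids.

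Later work treats related rules on other graphs. For strongly connected networks with randomly chosen neighbors, [3], [4] expand a belief along a walk that runs backwards in time, and combine the strong law with the ergodic theorem for Markov chains. A short argument of the same kind for aperiodic networks is in [5, Sec. V]. Analyses of geometric averaging rest on limits of products of stochastic matrices, together with laws of large numbers or concentration inequalities [6], [7], [8].

Our starting point is the backward expansion of [3, eq. (8)], the closest earlier argument. We collect equal factors in it, as in the method of types [9, Ch. 11], and observe that their multiplicities are binomial. Cantelli's fourth-moment computation [10], reproduced below, then finishes the proof. None of these ingredients is new. The gain from combining them is that the computation uses only the distribution of a count at each fixed time, as in complete convergence [11]. We therefore never compare the counts of different times or different agents, and the four stages become one.

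Section II describes the model. Section III contains the whole proof, which ends in Theorem 1. Section IV reads off the individual results of [1], and Section V concludes.

## II. The Model

*Notation:* We write $[n]=\{1,\dots,n\}$ and use boldface for random variables. The sign $\propto$ means equality up to a positive factor that does not depend on the state. We set $\log 0=-\infty$ and $0\cdot(-\infty)=0$.

The agents are the vertices of a weakly connected digraph $\mathcal G=([n],\mathcal E)$, and $j$ is a neighbor of $i$ if $(j,i)\in\mathcal E$. Each agent has at most one neighbor. Let $p(i)$ be the neighbor of $i$, and put $p(i)=i$ if there is none.

The walk $i,p(i),p^2(i),\dots$ visits distinct vertices until its first repetition, and from then on goes around a circle. The two ends of an edge lead to the same circle, so by weak connectivity all agents do. We call it the *root circle* $\mathcal C$ and put $l=|\mathcal C|$. Agents outside $\mathcal C$ are *peripheral*. In a rooted tree, $\mathcal C$ consists of the root and $l=1$.

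### A. Signals

The state lies in a finite set $\Theta$ with $|\Theta|\ge2$, and the common prior $\nu$ has full support. We fix the true state $\theta$ and take all probabilities conditionally on it. At each time $t\ge0$, agent $j$ observes a signal $\mathbf s_{j,t}$ with law $\ell_j(\cdot\mid\theta)$ on a finite set. All signals are independent. Let $\mathcal S_j^+$ be the support of $\ell_j(\cdot\mid\theta)$. After discarding a null event, $\mathbf s_{j,t}\in\mathcal S_j^+$ for all $j$ and $t$.

For a false state $\check\theta\ne\theta$, the Kullback–Leibler divergence

$$D_j(\check\theta)=\sum_{s\in\mathcal S_j^+}\ell_j(s\mid\theta)\log\frac{\ell_j(s\mid\theta)}{\ell_j(s\mid\check\theta)}$$

lies in $[0,\infty]$ and vanishes exactly when the two laws agree [9, Thm. 2.6.3]. Define

$$R^{\text{circle}}=\min_{\check\theta\ne\theta}\ \sum_{j\in\mathcal C}D_j(\check\theta).$$

Divergence is additive over product measures, so this agrees with the definition in [1].

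### B. Beliefs

The belief $\boldsymbol\mu_{i,t}$ of agent $i$ at time $t\ge 0$ is the probability distribution on $\Theta$ given by

$$\boldsymbol\mu_{i,t}(\hat\theta)\ \propto\ \boldsymbol\mu_{p(i),t-1}(\hat\theta)\,\ell_i(\mathbf s_{i,t}\mid\hat\theta),\qquad\hat\theta\in\Theta,\tag{1}$$

where $\boldsymbol\mu_{j,-1}=\nu$ for all $j$. This combines rules (2), (3) and (9) of [1]. By induction the true state always has positive weight, so the normalization is possible and

$$\boldsymbol\lambda_{i,t}(\check\theta)=\log\frac{\boldsymbol\mu_{i,t}(\check\theta)}{\boldsymbol\mu_{i,t}(\theta)}\in[-\infty,\infty)$$

is well defined. Agent $i$ *learns* if $\boldsymbol\mu_{i,t}(\theta)\to1$.

## III. Memoryless Updates as Signal Counts

### A. Counting the Signals

Fix any agent $i$ and write $i_k=p^k(i)$. Iterating (1) gives

$$\boldsymbol\mu_{i,t}(\hat\theta)\ \propto\ \nu(\hat\theta)\prod_{k=0}^{t}\ell_{i_k}(\mathbf s_{i_k,t-k}\mid\hat\theta).$$

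Let $\mathbf N_t(j,s)$ be the number of $k\in\{0,\dots,t\}$ with $i_k=j$ and $\mathbf s_{j,t-k}=s$. Collecting equal factors, we get

$$\boldsymbol\lambda_{i,t}(\check\theta)=\log\frac{\nu(\check\theta)}{\nu(\theta)}+\sum_{j\in[n]}\sum_{s\in\mathcal S_j^+}\mathbf N_t(j,s)\log\frac{\ell_j(s\mid\check\theta)}{\ell_j(s\mid\theta)}.\tag{2}$$

If $j$ is peripheral, the walk visits $j$ at most once, so $\mathbf N_t(j,s)\le1$.

If $j\in\mathcal C$, then $j$ occurs among $i_0,\dots,i_t$ a deterministic number $m_t\le t+1$ of times, and $m_t/t\to1/l$. Different visits use signals from different times. Hence $\mathbf N_t(j,s)$ is binomial, with $m_t$ trials and success probability $q=\ell_j(s\mid\theta)$.

Thus $\mathbf N_t(j,s)-m_tq$ is a sum of $m_t$ independent centered variables of absolute value at most one. When its fourth power is expanded, a term has mean zero unless its four indices can be split into two equal pairs. There are at most $3m_t^2$ such terms, each with mean at most one. Therefore

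$$\mathbb E\sum_{t\ge1}\left(\frac{\mathbf N_t(j,s)-m_tq}{t}\right)^{4}\le\sum_{t\ge1}\frac{3(t+1)^2}{t^4}<\infty.$$

The random series is then almost surely finite, so its terms tend to zero. There are finitely many triples $(i,j,s)$, so with probability one, for every $i$,

$$\frac{\mathbf N_t(j,s)}{t}\to\frac{\ell_j(s\mid\theta)}{l}\qquad\text{for all }j\in\mathcal C,\ s\in\mathcal S_j^+.\tag{3}$$

### B. Exponentially Fast Learning

Divide (2) by $t$. By (3), the terms with $j\in\mathcal C$ together tend to $-\frac1l\sum_{j\in\mathcal C}D_j(\check\theta)$. This remains true if one of their logarithms is $-\infty$, since its coefficient has a positive limit. The other terms of (2) are bounded above uniformly in $t$. They are also bounded below if the peripheral divergences are finite. In that case

$$\lim_{t\to\infty}\frac1t\boldsymbol\lambda_{i,t}(\check\theta)=-\frac1l\sum_{j\in\mathcal C}D_j(\check\theta),\tag{4}$$

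and in every case the right side bounds the upper limit.

To return to beliefs, put $\boldsymbol\Lambda_t=\max_{\check\theta\neq\theta}\boldsymbol\lambda_{i,t}(\check\theta)$ and $\mathbf Z_t=\sum_{\check\theta\ne\theta}e^{\boldsymbol\lambda_{i,t}(\check\theta)}$. Then $1-\boldsymbol\mu_{i,t}(\theta)=\mathbf Z_t/(1+\mathbf Z_t)$ and $e^{\boldsymbol\Lambda_t}\le\mathbf Z_t\le|\Theta|e^{\boldsymbol\Lambda_t}$, so

$$\tfrac12\min\{1,e^{\boldsymbol\Lambda_t}\}\le1-\boldsymbol\mu_{i,t}(\theta)\le|\Theta|\min\{1,e^{\boldsymbol\Lambda_t}\}.\tag{5}$$

When (4) holds, $\boldsymbol\Lambda_t/t\to-R^{\text{circle}}/l\le0$, and (5) gives

$$\lim_{t\to\infty}\frac1t\log\bigl(1-\boldsymbol\mu_{i,t}(\theta)\bigr)=-\frac1lR^{\text{circle}}.\tag{6}$$

The one-sided form of (4) gives the one-sided form of (6) in the same way.

Finally, if $R^{\text{circle}}=0$, then for some $\check\theta$ all terms of (2) with $j\in\mathcal C$ vanish. With finite peripheral divergences, $\boldsymbol\lambda_{i,t}(\check\theta)$ is then bounded, and (5) keeps $\boldsymbol\mu_{i,t}(\theta)$ away from one. We have proved the following.

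**Theorem 1.** *Let $\mathcal G$ be a weakly connected digraph in which every agent has at most one neighbor, and let beliefs follow (1). With probability one, the following hold for every agent $i$ and every false state $\check\theta$.*

*(a) If the peripheral agents have finite divergences, then (4) and (6) hold. Thus all agents learn, at the exact exponential rate $(1/l)R^{\text{circle}}$, if $R^{\text{circle}}>0$. No agent learns if $R^{\text{circle}}=0$.*

*(b) For arbitrary likelihoods, (4) and (6) hold with $\limsup$ and $\le$ in place of $\lim$ and $=$. Thus all agents learn at rate at least $(1/l)R^{\text{circle}}$ if $R^{\text{circle}}>0$.*

**Remark 1.** The log-likelihood ratios are taken to be integrable in [1, Sec. III], which means that all divergences are finite. So (a) contains the result of [1].

The hypothesis in (a) cannot be dropped. Take two states and the tree $1\to2$, with $0<D_1(\check\theta)<\infty$. Let agent 2 observe a coin that is fair under $\theta$ and always shows heads under $\check\theta$. Then $\boldsymbol\lambda_{2,t}(\check\theta)$ equals $-\infty$ on tails and $\boldsymbol\lambda_{1,t-1}(\check\theta)+\log2$ on heads. Almost surely both outcomes occur infinitely often, so $\boldsymbol\lambda_{2,t}(\check\theta)/t$ has no limit.

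**Remark 2.** When $l\ge2$, the beliefs $\boldsymbol\mu_{i,t}$ and $\boldsymbol\mu_{i,t+1}$ are built from disjoint sets of signals. An agent therefore does not accumulate one growing sample. To apply the usual strong law, one needs a further step, such as separating the times by their residues modulo $l$. The fourth-moment bound removes that step, because it holds however the counts at different times are related.

## IV. The Cases of Single Agents, Circles and Trees

### A. A Single Bayesian Agent

For $n=1$, rule (1) is Bayes' rule, and Theorem 1 gives the rate $\min_{\check\theta\ne\theta}D_1(\check\theta)$. This recovers Theorem 1 and equation (8) of [1].

If $D_1(\check\theta)=0$, then (2) shows that the odds of $\check\theta$ against $\theta$ keep their prior value. All other odds tend to zero by (4). So in general the belief converges to $\nu$ conditioned on the set of states with the same signal law as $\theta$.

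### B. Directed Circles

Here $\mathcal C=[n]$ and nobody is peripheral. For arbitrary likelihoods, every agent therefore has the exact rate $(1/n)R^{\text{circle}}$. By Subsection IV-A, a Bayesian who observes the whole vector $(\mathbf s_{j,t})_{j\in\mathcal C}$ has rate $R^{\text{circle}}$. The factor $1/n$ is visible in (3): a memoryless belief contains one in every $n$ signals of each agent.

**Remark 3.** In [1], the pooled rate also serves as an upper bound for fully Bayesian agents. Theorem 1 does not use this, but it can be checked with the device of [12, Lemma 1]. Suppose a Bayesian's information $\mathbf Y_t$ is a function $y(\mathbf X_t)$ of the signal history $\mathbf X_t$ of a set $\mathcal A$ of agents. Fix $\check\theta$ with $\sum_{j\in\mathcal A}D_j(\check\theta)<\infty$. Write $P$ and $Q$ for probabilities under $\theta$ and $\check\theta$, and let $\mathbf L_t$ and $\mathbf L'_t$ be the ratios $Q/P$ for $\mathbf X_t$ and $\mathbf Y_t$. Then

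$$\mathbb E\,\frac{\mathbf L_t}{\mathbf L'_t}=\sum_{x:\,P(x)>0}Q(x)\,\frac{P(y(x))}{Q(y(x))}\le1.$$

So $\sum_t t^{-2}\mathbf L_t/\mathbf L'_t$ is almost surely finite, and eventually $\mathbf L'_t\ge\mathbf L_t/t^2$. Applying (4) to the observer of $\mathbf X_t$ gives $\liminf_t\frac1t\log\mathbf L'_t\ge-\sum_{j\in\mathcal A}D_j(\check\theta)$. Since (5) is valid for any belief, the Bayesian's rate is at most $\min_{\check\theta\ne\theta}\sum_{j\in\mathcal A}D_j(\check\theta)$.

### C. Rooted Trees and Hybrid Structures

Assume finite peripheral divergences. In a tree with root $1$ we have $\mathcal C=\{1\}$, so every agent has the root's rate $\min_{\check\theta\ne\theta}D_1(\check\theta)$. When the root is replaced by a circle of length $l$, every agent has rate $(1/l)R^{\text{circle}}$. Formula (2) also explains the division into leaders and followers noted in [1]: a peripheral agent contributes at most one signal to any belief, while each agent on the circle contributes about $t/l$.

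## V. Concluding Remarks

The theorem of Rahimian and Jadbabaie follows from two facts. A memoryless belief is the posterior for the signals met along one deterministic walk, and the number of times each signal value is met is binomial. The network enters only through the visiting frequencies of the walk, which are $1/l$ on the root circle and zero elsewhere. Since the walk takes one signal from each time, the proof never uses independence across agents. Theorem 1 thus remains valid when the signal vectors are i.i.d. over time but have correlated coordinates, although $R^{\text{circle}}$ need not then be the rate of a pooling Bayesian.

## References

[1] M. A. Rahimian and A. Jadbabaie, "Learning without recall in directed circles and rooted trees," *American Control Conference*, 2015. arXiv:1611.08791.

[2] M. A. Rahimian and A. Jadbabaie, "Bayesian learning without recall," arXiv:1601.06103.

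[3] M. A. Rahimian, S. Shahrampour, and A. Jadbabaie, "Learning without recall by random walks on directed graphs," arXiv:1509.04332.

[4] M. A. Rahimian and A. Jadbabaie, "Learning without recall: A case for log-linear learning," arXiv:1509.08990.

[5] Y. İnan, M. Kayaalp, E. Telatar, and A. H. Sayed, "Social learning under randomized collaborations," arXiv:2201.10957.

[6] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

[7] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5538–5553, 2017.

[8] V. Matta, V. Bordignon, A. Santos, and A. H. Sayed, "Interplay between topology and social learning over weak graphs," arXiv:1910.13905.

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

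[10] F. P. Cantelli, "Sulla probabilità come limite della frequenza," *Rend. Accad. Lincei*, vol. 26, pp. 39–45, 1917.

[11] P. L. Hsu and H. Robbins, "Complete convergence and the law of large numbers," *Proc. Natl. Acad. Sci. USA*, vol. 33, pp. 25–31, 1947.

[12] P. H. Algoet and T. M. Cover, "A sandwich proof of the Shannon–McMillan–Breiman theorem," *Ann. Probab.*, vol. 16, no. 2, pp. 899–909, 1988.
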